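\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\mypar}[1]{\par\medskip\noindent{\bf #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\poly}{\mathrm{poly}}

\title{Which Solution Does ADMM Find?\\ Identification and Complexity of the Limit Point\\ on Polyhedral Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limit point of the Alternating Direction Method of Multipliers (ADMM) on solvable problems with piecewise-linear convex costs, polyhedral constraint sets, and coupling matrices of full column rank. We prove that, after finitely many steps, the iterates have exactly the active constraints of the limit and obey an affine recursion. Neither strict complementarity nor uniqueness is needed. For rational data, the limit is therefore rational and can be computed exactly. Predicting it efficiently is nevertheless hard. With the data and the starting point written in binary, approximating the limit to a prescribed absolute accuracy is PSPACE-complete, already for the problem of finding a nonnegative vector in a linear subspace. For feasibility problems with a single inequality, it is NP-hard to approximate the limit within $\epsilon$ times the initial distance to the solution set, for every fixed $\epsilon<1/4$, whereas $\epsilon=1$ is achievable in polynomial time.
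\end{abstract}

\section{Introduction}

The Alternating Direction Method of Multipliers (ADMM) goes back to \cite{GM75,GM76} and is now a standard tool in large-scale optimization; see \cite{Boyd} for a survey. It applies to problems of the form
\begin{equation}\label{eq:prob}
\begin{array}{ll}
\text{minimize} & f(x)+g(y)\\
\text{subject to} & x\in X,\quad y\in Y,\quad Ax+By=c\,,
\end{array}
\end{equation}
with convex $f,g,X,Y$ and $c\in\R^m$. Given $\rho>0$, write
$$
L_\rho(x,y;\lambda)=f(x)+g(y)+\lambda^\top(Ax+By-c)+\frac{\rho}{2}\|Ax+By-c\|^2 .
$$
Starting from $(y^0,\lambda^0)$, the method computes
\begin{equation}\label{eq:admm}
\left\{
\begin{array}{l}
x^{k+1}=\arg\min_{x\in X}L_\rho(x,y^k;\lambda^k)\\[2pt]
y^{k+1}=\arg\min_{y\in Y}L_\rho(x^{k+1},y;\lambda^k)\\[2pt]
\lambda^{k+1}=\lambda^k+\rho(Ax^{k+1}+By^{k+1}-c)\,.
\end{array}\right.
\end{equation}
Mota, Xavier, Aguiar, and P\"uschel \cite{Mota} proved that if $f$ and $g$ are real-valued, $X$ and $Y$ are polyhedral, \eqref{eq:prob} is solvable, and $A$ and $B$ have full column rank, then the whole sequence converges to a primal-dual solution $(x^\star,y^\star,\lambda^\star)$. Throughout this paper, a star denotes that limit.

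When there are many solutions, ADMM thus selects one, and the convergence proof does not say which. One case is well understood. If the task is to find a point in the intersection of two linear subspaces, the iteration is linear and its limit is given by an orthogonal projection \cite{BBNPW}. We ask how much of this description survives when inequalities are present, that is, for linear programs.

The answer has two parts. The tail of the iteration is always as simple as in the subspace case: on every piecewise-linear problem, degenerate or not, ADMM eventually identifies all constraints active at its limit and becomes affine (Theorem~\ref{thm:id}). The iterations before the tail, however, can carry out any polynomial-space computation and leave its result in the limit (Theorem~\ref{thm:pspace}). Even a coarse estimate of the limit is NP-hard to obtain once there is a single inequality (Theorem~\ref{thm:np}). In particular, unless $\mathrm{P}=\mathrm{NP}$, no selection rule that can be evaluated in polynomial time describes the solution chosen by ADMM.

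We write $\Pi_S$ for the projection onto a closed convex set $S$, and $R_S=2\Pi_S-I$. For a vector $p$, the positive part $p_+$, the negative part $p_-=(-p)_+$, and the absolute value $|p|$ are taken entrywise. A \emph{feasibility problem} is the case $f=g=0$, $A=-I$, $B=I$, $c=0$ of \eqref{eq:prob}. An instance is \emph{rational} if its data, including $\rho$, $y^0$, and $\lambda^0$, are rational numbers written in binary. The symbol $\poly$ stands for a polynomial in the length of the input.

\section{Proof of Finite Identification}

The state of the iteration is summarized by the vector $z^k=By^k-\lambda^k/\rho$. Our first result describes how it approaches its limit $z^\star$.

\begin{thm}[Identification without nondegeneracy]\label{thm:id}
Assume:
\begin{enumerate}
\item $f$ and $g$ are given as maxima of finitely many affine functions, called pieces
\item $X$ and $Y$ are given by finitely many linear inequalities
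\item Problem \eqref{eq:prob} has a solution
\item $A$ and $B$ have full column rank
\end{enumerate}
Then, for every $\rho>0$ and every starting point,
\begin{enumerate}
\item for all large $k$, the inequalities and pieces active at $x^k$ and $y^k$ are exactly those active at $x^\star$ and $y^\star$
\item there are linear subspaces $L_1,L_2\subset\R^m$ such that, for all large $k$,
$$z^{k+1}-z^\star=\tfrac12(I+R_{L_1}R_{L_2})(z^k-z^\star)$$
\item if the instance is rational, so is $(x^\star,y^\star,\lambda^\star)$, and there is an algorithm that computes it exactly in finite time.
\end{enumerate}
\end{thm}

Eventually affine behavior is known under nondegeneracy conditions such as strict complementarity; see Boley \cite{Boley} and Liang, Fadili, and Peyr\'e \cite{LFP}, and also the analysis of basis pursuit by Demanet and Zhang \cite{DZ}. Lu and Yang \cite{LuYang} and D\'iaz, Izquierdo Lehmann, Lu, and Yang \cite{DILY} give identification and local convergence results for primal-dual methods without strict complementarity, with iteration bounds that we do not attempt here. To our knowledge, their results leave undecided the constraints that are active at the limit with a zero multiplier. Theorem~\ref{thm:id} shows that these constraints also become exactly active. This depends on assumption~1: for $f(x)=x^2/2$, $g=0$, $X=\R$, $Y=\R_+$, the constraint $y=x$, and $(\rho,y^0,\lambda^0)=(1,1,0)$, one gets $y^k=2^{-k}$.

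We use the Douglas--Rachford form of ADMM \cite{EB}. Define polyhedral convex functions on $\R^m$ by $F_1(c-Ax)=f(x)/\rho$ for $x\in X$ and $F_2(By)=g(y)/\rho$ for $y\in Y$, with value $+\infty$ elsewhere. Let $P_i$ be the proximal map of $F_i$. Completing squares in \eqref{eq:admm} gives, for $k\ge1$,
\begin{equation}\label{eq:dr}
By^k=P_2(z^k),\qquad c-Ax^{k+1}=P_1(2By^k-z^k),\qquad z^{k+1}=Tz^k,
\end{equation}
where $T=\frac12\bigl(I+(2P_1-I)(2P_2-I)\bigr)$. These relations also hold for $k=0$ if $By^0=P_2(z^0)$. The map $T$ is firmly nonexpansive, so
\begin{equation}\label{eq:fejer}
\|Tz-\bar z\|^2\le\|z-\bar z\|^2-\|z-Tz\|^2\qquad\text{for all }\bar z\in\Fix T .
\end{equation}

The proof needs two lemmas. The first is the known linear convergence of ADMM on polyhedral problems (e.g., \cite{YangHan}). We repeat the argument, which is Robinson's \cite{Robinson}, to record the size of the constant.

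\begin{lem}\label{lem:linear}
Under the assumptions of Theorem~\ref{thm:id}, there is $\kappa>1$ such that $\|z^k-z^\star\|\le\kappa(1-1/\kappa)^k$ for all $k\ge1$. For a rational instance, one can take $\kappa=2^{\poly}$.
\end{lem}

\begin{proof}
The maps $P_1$ and $P_2$ are evaluated by convex quadratic programs. Fixing the active sets in their optimality conditions and eliminating the auxiliary variables shows that $\{(z,z-Tz):z\in\R^m\}$ is a finite union of polyhedra. Restrict $z$ to a box containing all the $z^k$, and let $\Gamma$ be one of these polyhedra. If $\Gamma$ contains no point $(z,0)$, then $\|z-Tz\|$ has a positive minimum on $\Gamma$. Otherwise, Hoffman's error bound controls the distance from $(z,z-Tz)\in\Gamma$ to the set of such points. In both cases
$$\dist(z,\Fix T)\le\kappa_0\|z-Tz\|$$
on the box, for some $\kappa_0\ge1$. By \eqref{eq:fejer}, the quantity $\dist(z^k,\Fix T)^2$ contracts by the factor $1-\kappa_0^{-2}$ at each step, and $\|z^k-z^\star\|\le2\dist(z^k,\Fix T)$.

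For a rational instance, each $\Gamma$ is defined by inequalities that individually have polynomial length. Hence $T$ has a fixed point of norm at most $2^{\poly}$, and by \eqref{eq:fejer} the box can have radius $2^{\poly}$. The positive minima above are then at least $2^{-\poly}$, and the Hoffman constants are at most $2^{\poly}$. All of these are the standard subdeterminant bounds of \cite[Ch.~10]{Schrijver}.
\end{proof}

For a closed convex cone $K$ with polar $K^\circ$, put
$$L=K\cap(-K),\qquad L'=K^\circ\cap(-K^\circ),\qquad H=(L\oplus L')^\perp .$$
The subspace $H$ carries all the nonlinearity of $R_K$.

\begin{lem}\label{lem:cone}
The vector $R_Ke-R_Le$ lies in $H$, depends only on $\Pi_He$, and vanishes if $\Pi_He=0$. Moreover, there is a constant $C_K$ such that every absolutely summable sequence $\{e_j\}$ satisfies
$$
\Bigl\|\sum_je_j\Bigr\|\le\Bigl\|\sum_jR_Ke_j\Bigr\|
\qquad\text{and}\qquad
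\sum_j\|\Pi_He_j\|\le C_K\Bigl\|\sum_jR_Ke_j\Bigr\| .
$$
\end{lem}

\begin{proof}
We have $K=L\oplus(K\cap H)$ and $K^\circ=L'\oplus(K^\circ\cap H)$. Thus $\Pi_Ke=\Pi_Le+\Pi_{K\cap H}\Pi_He$, which gives the first statement.

Let $a=\sum_j\Pi_Ke_j\in K$ and $b=\sum_j\Pi_{K^\circ}e_j\in K^\circ$. By Moreau's decomposition, $\sum_je_j=a+b$ and $\sum_jR_Ke_j=a-b$. Since $a^\top b\le0$,
$$\|a+b\|^2\le\|a\|^2+\|b\|^2\le\|a-b\|^2 .$$
This proves the first inequality. The cones $K\cap H$ and $K^\circ\cap H$ are closed and pointed, so on each of them the norm is bounded above by a linear functional. They contain the vectors $\Pi_H\Pi_Ke_j$ and $\Pi_H\Pi_{K^\circ}e_j$, respectively. Therefore $\sum_j\|\Pi_He_j\|$ is at most a constant times $\|a\|+\|b\|$, which proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
We first replace $F_1$ and $F_2$ by cones and remove the part of the error that never meets their nonlinear subspaces. A generating function then shows that the remaining part cannot decay at any finite geometric rate.

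\mypar{Reduction to two cones}
Let $\eta=P_2(z^\star)$, $D=\partial F_2(\eta)$, and $u=z^\star-\eta\in D$. As $F_2$ is polyhedral, $F_2(\eta+d)-F_2(\eta)$ equals the support function of $D$ for small $d$. Also, the polyhedron $D$ coincides near $u$ with its translated tangent cone. If $K_2$ is the normal cone of $D$ at $u$, Moreau's decomposition therefore gives
$$P_2(z^\star+e)-\eta=u+e-\Pi_D(u+e)=\Pi_{K_2}e\qquad\text{for small }e .$$
The same argument for $P_1$ at the point $2\eta-z^\star$ yields a cone $K_1$. Hence there is $k_0$ such that $e^k=z^k-z^\star$ satisfies
$$e^{k+1}=T_0e^k\quad(k\ge k_0),\qquad\text{where } T_0=\tfrac12(I+R_{K_1}R_{K_2}) .$$
Let $L_i$ and $H_i$ be the subspaces associated with $K_i$, and define
$$O=R_{L_1}R_{L_2},\qquad M=\tfrac12(I+O),\qquad \nu(e)=\|\Pi_{H_2}e\|+\|\Pi_{H_1}R_{K_2}e\| .$$
By Lemma~\ref{lem:cone}, $\nu(e)=0$ holds exactly when $e\perp H_2$ and $R_{L_2}e\perp H_1$, and in that case $T_0e=Me$. We will show that
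\begin{equation}\label{eq:goal}
\nu(e^k)=0\qquad\text{for all }k>k_0 .
\end{equation}

\mypar{Removal of the linear part}
Let $V$ be the subspace of all $v$ with $\nu(O^jv)=0$ for every $j\ge0$. It is invariant under the orthogonal matrix $O$, and hence so is $V^\perp$. For $v\in V$ and any $w$, Lemma~\ref{lem:cone} gives
$$T_0(w+v)=T_0w+Mv,\qquad \nu(w+v)=\nu(w) .$$
The subspace $V^\perp$ contains $H_2$ and $R_{L_2}H_1$. Since $R_{L_i}H_i=H_i$, Lemma~\ref{lem:cone} also gives
$$R_{K_1}R_{K_2}w-Ow\in H_1+R_{L_1}H_2=O(R_{L_2}H_1+H_2)\subset V^\perp .$$
So $T_0$ maps $V^\perp$ into itself. Consequently, $w^k=\Pi_{V^\perp}e^k$ satisfies $w^{k+1}=T_0w^k$ and $\nu(w^k)=\nu(e^k)$ for $k\ge k_0$.

Suppose that $\nu(T_0^jw)=0$ for $0\le j<m$. Then $T_0^jw=M^jw$ for these $j$. The zeros of $\nu$ form a subspace, so the Cayley--Hamilton theorem and $O=2M-I$ imply $w\in V$. Both $\nu$ and $T_0$ are continuous and positively homogeneous. By compactness of the unit sphere of $V^\perp$, there is thus a constant $C_1$ with
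\begin{equation}\label{eq:obs}
\|w^k\|\le C_1\sum_{j=0}^{m-1}\nu(w^{k+j})\qquad(k\ge k_0).
\end{equation}

\mypar{Proof of \eqref{eq:goal}}
Let $r$ be the radius of convergence of $\sum_k\|w^k\|t^k$. By Lemma~\ref{lem:linear}, $1<r\le\infty$. Fix $k\ge k_0$ and $t\in(1,r)$, and set
$$a_0=\sum_{j\ge0}t^jw^{k+j},\qquad a_1=\sum_{j\ge0}t^jR_{K_2}w^{k+j},\qquad a_2=\sum_{j\ge0}t^jR_{K_1}R_{K_2}w^{k+j}.$$
Lemma~\ref{lem:cone} and positive homogeneity give $\|a_0\|\le\|a_1\|\le\|a_2\|$. On the other hand, the recursion $R_{K_1}R_{K_2}w^j=2w^{j+1}-w^j$ gives
$$a_2=\Bigl(\frac2t-1\Bigr)a_0-\frac2t\,w^k .$$
Thus $\|a_2\|\le|2/t-1|\,\|a_2\|+(2/t)\|w^k\|$, that is, $\|a_2\|\le\|w^k\|/\min(t-1,1)$. The second inequality of Lemma~\ref{lem:cone}, applied to both cones, now yields
\begin{equation}\label{eq:gen}
\sum_{j\ge0}t^j\nu(w^{k+j})\le\frac{C_2\|w^k\|}{\min(t-1,1)}\,,
\end{equation}
with $C_2$ independent of $k$ and $t$.

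Assume that $r<\infty$. By monotone convergence, \eqref{eq:gen} also holds at $t=r$. Together with \eqref{eq:obs}, it shows that $\alpha_k=r^k\|w^k\|$ satisfies $\sum_{j\ge k}\alpha_j\le C_3\alpha_k$ for all $k\ge k_0$ and some $C_3>1$. As in Datko's stability criterion \cite{Datko}, this forces geometric decay:
$$\sum_{j\ge k+1}\alpha_j\le\Bigl(1-\frac1{C_3}\Bigr)\sum_{j\ge k}\alpha_j .$$
The radius of convergence would then exceed $r$, a contradiction. Hence $r=\infty$, and letting $t\to\infty$ in \eqref{eq:gen} with $k=k_0$ proves \eqref{eq:goal}.

\mypar{Proof of claims 1 and 2}
Claim 2 is immediate from \eqref{eq:goal}. A vector $d$ belongs to $L_2$ exactly when it is orthogonal to $D-D$, that is, when $F_2$ is finite and affine on a short segment of direction $d$ centered at $\eta$. Since $B$ is injective, this means that $d=B\delta$, where every inequality and every piece active at $y^\star$ stays active under small moves along $\pm\delta$. By \eqref{eq:goal},
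$$B(y^k-y^\star)=\Pi_{K_2}e^k\in L_2 .$$
So, for large $k$, whatever is active at $y^\star$ is active at $y^k$. The converse follows from $y^k\to y^\star$. The argument for $x^k$ is the same, because $A(x^\star-x^{k+1})=\Pi_{K_1}R_{K_2}e^k\in L_1$.

\mypar{Proof of claim 3}
For a rational instance all iterates are rational. The description of $L_1$ and $L_2$ just given shows that $M$ is rational. Fix a large $k$. Then $(I-M)z^\star=z^{k+1}-Mz^k$. Moreover, $z^k-z^\star$ is orthogonal to $\ker(I-M)=\ker(I-M^\top)$, because $M^je^k\to0$ as $j\to\infty$. Thus $z^\star$ is the projection of $z^k$ onto a rational affine subspace, and so it is rational. The relations
\begin{equation}\label{eq:recover}
By^\star=P_2(z^\star),\qquad Ax^\star=c-By^\star,\qquad\lambda^\star=\rho(By^\star-z^\star)
\end{equation}
show that the whole limit is rational.

To compute it, enumerate all tuples consisting of an index $k\ge1$, a rational point $\bar z$, a rational subspace $E$, and a rational matrix $\bar M$. Stop when
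\begin{itemize}
\item $z^k-\bar z\in E$, $\bar ME\subset E$, and $\|\bar Mv\|<\|v\|$ for all nonzero $v\in E$, and
\item $T(\bar z+v)=\bar z+\bar Mv$ for all $v\in E$ with $\|v\|\le\|z^k-\bar z\|$.
\end{itemize}
These conditions are decidable, being first-order statements over the reals, and they imply $\bar z=z^\star$. For large $k$ they hold with $\bar z=z^\star$, $\bar M=M$, and $E=\operatorname{span}\{e^j:j\ge k\}$, since this subspace lies in $V\cap\ker(I-O)^\perp$. Hence the search terminates.
\end{proof}

\section{Proof of PSPACE-Completeness}

Under the assumptions of Theorem~\ref{thm:id}, problem \eqref{eq:prob} is a linear program, so some solution can be found in polynomial time. We now determine the cost of approximating the particular solution that ADMM selects.

\begin{thm}[Complexity of the limit]\label{thm:pspace}
Assume:
\begin{enumerate}
\item the four assumptions of Theorem~\ref{thm:id} hold
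\item the instance, including its starting point, is rational
\end{enumerate}
Then,
\begin{enumerate}
\item $(x^\star,y^\star,\lambda^\star)$ can be approximated within $2^{-\ell}$ in space polynomial in $\ell$ and the input length
\item it is PSPACE-hard to decide whether a given entry of $y^\star$ is at most $1/3$ or at least $2/3$, under the promise that one of the two holds. This is so even for feasibility problems in which $X$ is a linear subspace, $Y$ is the nonnegative orthant, and $\rho=1$.
\end{enumerate}
\end{thm}

Hardness of predicting an algorithm is known for the simplex method \cite{APR,DS,FS}, for the Lemke--Howson method \cite{GPS}, and for online gradient descent \cite{CRW}. Our formulation of the question follows these works. The particular difficulty with ADMM is that its iteration is nonexpansive, so it cannot amplify a signal. We therefore use a computation in which information flows in one direction only, from large variables to much smaller ones. As a result, the starting point in claim~2 may be exponentially far from the solution set. Section~\ref{sec:np} treats accuracy relative to this distance.

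The first lemma finds a simple recursion inside ADMM.

\begin{lem}\label{lem:double}
Let $U$ be an orthogonal matrix and $p^0\ge0$. Consider the feasibility problem in which $X=\{(s+Us,\,s-Us)\}$, with $s$ arbitrary, and $Y$ is the nonnegative orthant. Take $\rho=1$, $y^0=(p^0,0)$, and $\lambda^0=(0,p^0)$. Then $y^k=(p^k_+,p^k_-)$, where
\begin{equation}\label{eq:ave}
p^{k+1}=\tfrac12\bigl(p^k+U|p^k|\bigr).
\end{equation}
\end{lem}

\begin{proof}
Vectors of the form $(s-Us,\,s+Us)$ are orthogonal to $X$. Hence $R_X(s,s)=(Us,-Us)$. Also $R_Y(p,-p)=(|p|,|p|)$. Since $z^0=(p^0,-p^0)$ and $y^0=\Pi_Yz^0$, induction in \eqref{eq:dr} gives $z^k=(p^k,-p^k)$.
\end{proof}

A \emph{network} consists of nodes $0,\dots,N$, levels $d(i)\in\{0,\dots,N\}$, and a rational matrix $W$ such that
$$W_{ij}=0\ \text{ if }d(i)<d(j),\qquad W_{ij}=-W_{ji}\ \text{ if }d(i)=d(j).$$
Its \emph{trajectory} from $v(0)\ge0$ is the locally Lipschitz curve $v(t)\ge0$ that satisfies, for almost all $t$,
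$$\dot v_i=(Wv)_i\ \text{ if }v_i>0,\qquad \dot v_i=\max\{(Wv)_i,0\}\ \text{ if }v_i=0 .$$
It exists and is unique, since this equation is a Lipschitz perturbation of a maximal monotone evolution \cite{Brezis}. We call $(Wv)_i$ the \emph{drive} of node $i$. Each node integrates its drive, except that it cannot go below zero. Explicitly,
\begin{equation}\label{eq:floor}
v_i(t+h)=\max\Bigl\{v_i(t)+\int_t^{t+h}(Wv)_i\,,\ \max_{t\le s\le t+h}\int_s^{t+h}(Wv)_i\Bigr\}.
\end{equation}

Given a horizon $\bar t\ge1$, put $D_\theta=\operatorname{diag}(\theta^{d(i)})$, and define $\|v\|_*=\|D_\theta v\|$ for the value $\theta=1/\bigl(\bar t(1+\sum_{ij}|W_{ij}|)\bigr)$. In this norm, the part of $W$ within levels is skew-symmetric, and the rest has norm at most $1/\bar t$. Therefore
\begin{equation}\label{eq:energy}
\frac{d}{dt}\|v\|_*^2=2\langle v,Wv\rangle_*\le\frac2{\bar t}\|v\|_*^2,\qquad\text{so}\qquad\|v(t)\|_*\le3\|v(0)\|_*\ \text{ on }[0,\bar t\,].
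\end{equation}

The next lemma shows that \eqref{eq:ave} can follow a network for exponentially long. If the network then shuts down, its output is preserved in the limit.

\begin{lem}\label{lem:sim}
Let a network, a rational vector $v(0)\ge0$ with $v_0(0)=1$, and an integer $\bar t\ge1$ be given in binary. Assume:
\begin{enumerate}
\item row $0$ and column $N$ of $W$ vanish, $W_{N0}=0$, and $W_{i0}\le-1$ for $0<i<N$
\item $v_i(t)=0$ for $0<i<N$ and $\bar t-1\le t\le\bar t$
\end{enumerate}
Then one can compute in polynomial time a rational orthogonal $U$ and a rational $p^0\ge0$ for which the limit $p^\star$ of \eqref{eq:ave} satisfies $|p^\star_N-v_N(\bar t)|\le1/3$.
\end{lem}

\begin{proof}
Let $1/\varepsilon$ be a large integer and $h=\varepsilon^{N+1}$. Below, $C$ denotes various bounds of the form $2^{\poly}$ that do not depend on $\varepsilon$. The norms $\|\cdot\|$ and $\|\cdot\|_*$ agree up to such a factor. Every smallness condition on $\varepsilon$ will have the form $C\varepsilon\le1$, so an $\varepsilon$ of polynomial length suffices.

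Let $J$ be the skew-symmetric matrix that agrees with $D_\varepsilon WD_\varepsilon^{-1}$ in all entries with $d(i)\ge d(j)$. Then $\|J\|\le C$. The matrix $\tilde W=D_\varepsilon^{-1}JD_\varepsilon$ differs from $W$ only in the entries with $d(i)<d(j)$, where it equals $-\varepsilon^{2(d(j)-d(i))}W_{ji}$. Hence $\|\tilde W-W\|\le C\varepsilon^2$. Take the Cayley transform
$$U=(I-hJ)^{-1}(I+hJ),$$
which is rational and orthogonal, and for now take $p^0=D_\varepsilon v(0)$.

\mypar{Tracking the trajectory}
Recursion \eqref{eq:ave} reads
$$p^{k+1}=p^k_++h(I-hJ)^{-1}J|p^k| .$$
We have $\|p^k\|\le\|p^0\|\le C$ and $\|(I-hJ)^{-1}\|\le1$, so $\|p^k_-\|\le Ch$ for all $k$. It follows that $p^{k+1}$ differs from $p^k_++hJp^k_+$ by at most $Ch^2$. The vectors $v^k=D_\varepsilon^{-1}p^k_+$ thus satisfy
\begin{equation}\label{eq:euler}
v^{k+1}=\bigl(v^k+h\tilde Wv^k+he^k\bigr)_+\,,\qquad\|e^k\|\le Ch\varepsilon^{-N}=C\varepsilon .
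\end{equation}
By \eqref{eq:energy}, $v(t)$ is bounded by $C$ and $Wv(t)$ is $C$-Lipschitz on $[0,\bar t\,]$. By \eqref{eq:floor}, $v(t+h)$ then differs from $(v(t)+hWv(t))_+$ by at most $Ch^2$. The positive part is nonexpansive in $\|\cdot\|_*$, and
$$\|I+h\tilde W\|_*\le1+Ch^2+h/\bar t+Ch\varepsilon^2\le1+2h/\bar t .$$
So the error $\delta_k=\|v^k-v(kh)\|_*$ obeys $\delta_0=0$ and $\delta_{k+1}\le(1+2h/\bar t)\delta_k+Ch\varepsilon$. We conclude that
\begin{equation}\label{eq:track}
\|v^k-v(kh)\|\le C\varepsilon\qquad\text{for }0\le k\le\bar k:=\bar t/h .
\end{equation}

\mypar{Passing to the limit}
Let $0<i<N$ and $\bar t-1\le kh\le\bar t$. The assumptions give $(Wv(kh))_i=W_{i0}\le-1$. By \eqref{eq:track}, for small $\varepsilon$ we get
$$v_i^k\le\tfrac12,\qquad(\tilde Wv^k)_i\le-\tfrac34,\qquad|e^k_i|\le\tfrac14 .$$
Applying \eqref{eq:euler} over these $1/h$ steps shows that $v_i^{\bar k}=0$. Hence $q=p^{\bar k}_+$ is supported on $\{0,N\}$. The vector $Jq=D_\varepsilon\tilde Wv^{\bar k}$ is negative outside $\{0,N\}$, and it vanishes on $\{0,N\}$ because $J_{N0}=0$.

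It follows that $\hat p=q+hJq$ satisfies $|\hat p|=q-hJq$ and $U|\hat p|=\hat p$. So $\hat p$ is an exact fixed point of \eqref{eq:ave}, and nonexpansiveness gives
$$\|p^\star-\hat p\|\le\|p^{\bar k}-\hat p\|\le\|p^{\bar k}_-\|+h\|Jq\|\le Ch .$$
Since $\hat p_N=\varepsilon^{d(N)}v_N^{\bar k}$, we obtain $|\varepsilon^{-d(N)}p_N^\star-v_N(\bar t)|\le C\varepsilon\le1/3$. Recursion \eqref{eq:ave} is positively homogeneous, so multiplying $p^0$ by $\varepsilon^{-d(N)}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
For claim 1, Lemma~\ref{lem:linear} shows that $k=2^{\poly}(\ell+1)$ iterations give $\|z^k-z^\star\|\le2^{-\ell}$. One evaluation of $T$ amounts to two convex quadratic programs and takes polynomial time \cite{KTK}. Round after each evaluation, with error at most $2^{-\ell}/k$. Because $T$ is nonexpansive, the total rounding error is at most $2^{-\ell}$. Only the current point and a counter are stored, and both have polynomial length. Finally, \eqref{eq:recover} and the left inverses of $A$ and $B$ recover the limit from $z^\star$ through maps with Lipschitz constant $2^{\poly}$. Increasing $\ell$ by a polynomial proves claim 1.

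For claim 2 we reduce from the PSPACE-complete problem \cite{SM} of deciding a formula
$$\forall\xi_1\,\exists\xi_2\cdots\forall\xi_{n-1}\,\exists\xi_n\ \varphi(\xi_1,\dots,\xi_n),$$
where $n\ge2$ is even and $\varphi$ is a conjunction of clauses with at most three literals. Identify true with $+1$ and false with $-1$. Put $\psi_n=\varphi$ and
$$\psi_{j-1}(\xi_1,\dots,\xi_{j-1})=\forall\xi_j\,\neg\psi_j(\xi_1,\dots,\xi_j),$$
so that the given formula is $\psi_0$. We build a network satisfying the assumptions of Lemma~\ref{lem:sim}, with $v_N(\bar t)\ge1$ if $\psi_0$ is true and $v_N(\bar t)=0$ otherwise. Lemmas~\ref{lem:double} and~\ref{lem:sim} then give claim 2.

\mypar{The network}
For $1\le j\le n+1$ let $\tau_j=100^{\,n+1-j}$, and set
$$t_0=20\tau_1,\qquad\bar t=t_0+3,\qquad\kappa_1=1000\,t_0,\qquad\kappa_2=4\kappa_1^2(t_0+1).$$
Node $0$ has value $1$ and drive $0$. Constants in the drives below stand for multiples of this node. The other nodes are as follows, and they start at zero unless stated otherwise.
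\begin{itemize}
\item \emph{Oscillators.} For each $j$ there are nodes $\alpha_j,\beta_j$ with drives $(2-\beta_j)/\tau_j$ and $(\alpha_j-2)/\tau_j$ and initial values $3$ and $2$. They stay positive, and $\chi_j:=\alpha_j-2$ equals $\cos(t/\tau_j)$.
\item \emph{Probes.} A probe of stage $j$, with sign $\sigma\in\{\pm1\}$ and input $a$, has drive $a-\kappa_1(1-\sigma\chi_j)$. Stage $n+1$ has one probe per clause, with sign $+1$ and input $4-4\sum(1\pm\chi_i)$. The sum runs over the literals of the clause, with $+$ for $\xi_i$ and $-$ for $\neg\xi_i$. Each stage $j\le n$ has two probes, one of each sign, both with input $r_{j+1}-8\tau_{j+1}$.
\item \emph{Timers.} For each $j$ there is a node $r_j$ with drive $1-\kappa_2\cdot(\text{sum of the probes of stage }j)$.
\item \emph{Output.} A node $b$ has drive $r_1-12\tau_1$, and node $N$ has drive $b$.
\end{itemize}
Order the levels as follows: node $0$, the oscillators, the probes of stage $n+1$, $r_{n+1}$, the probes of stage $n$, $r_n$, and so on down to $r_1$, then $b$, and then node $N$. This is a network of polynomial size. We analyze it on $[0,t_0]$ and afterwards add a shutdown that acts only after time $t_0$.

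\mypar{Behavior of a probe}
Since $\dot r_j\le1$, we have $0\le r_j(t)\le t$. Hence all inputs are at most $t_0$ in absolute value on $[0,t_0]$. Consider a probe of stage $j$ and sign $\sigma$. Call $\hat t$ a \emph{peak} if $\sigma\cos(\hat t/\tau_j)=1$, and call $[\hat t-\tau_j/4,\hat t+\tau_j/4]$ its \emph{window}. On $[0,t_0]$, the following hold.
\begin{enumerate}
\item[(a)] The probe vanishes outside the interiors of its windows.
\item[(b)] Within a window, it remains zero as long as its input has been nonpositive since the start of the window.
\item[(c)] If a window lies in $[0,t_0]$ and the input is at least $1$ on it, then $r_j$ vanishes at some time in $[\hat t,\hat t+1/\kappa_1]$.
\end{enumerate}
For (a), the drive is at most $t_0$ within distance $\tau_j/8$ of a peak, and at most $t_0-\kappa_1(1-\cos\frac18)\le-2t_0$ elsewhere. So the probe gains at most $t_0\tau_j/4$ near a peak and loses it by time $\hat t+\tau_j/4$. Statement (b) holds because the drive never exceeds the input. For (c), the drive is at least $1-1/(2\kappa_1)\ge1/2$ on $[\hat t,\hat t+1/\kappa_1]$, so the integral of the probe over this interval is at least $1/(4\kappa_1^2)$. If $r_j$ stayed positive there, its final value would be at most $t_0-\kappa_2/(4\kappa_1^2)<0$, which is impossible.

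\mypar{Proof that the timers evaluate the formula}
Say that an interval \emph{holds} the assignment $\xi\in\{\pm1\}^{j}$ if $\xi_i\chi_i\ge3/4$ on it for all $i\le j$. We claim that whenever $[s,t]\subset[0,t_0]$ holds $\xi\in\{\pm1\}^{j-1}$,
\begin{equation}\label{eq:timer}
\begin{array}{ll}
r_j(t)\ge t-s-\tau_j&\text{if }\psi_{j-1}(\xi)\text{ is true},\\[2pt]
r_j(t)\le8\tau_j&\text{if }\psi_{j-1}(\xi)\text{ is false and }t-s\ge8\tau_j .
\end{array}
\end{equation}
We use downward induction on $j$. Consider a probe of stage $j$ and sign $\sigma$, a peak $\hat t\ge s+\tau_j/2$, and a time $t'\le t$ in its window. We first determine the input at time $t'$.

If $j=n+1$, a false literal contributes at most $1/4$ to the sum in the input, a true literal contributes at least $7/4$, and all contributions are nonnegative. So the input is at least $1$ if $\xi$ violates the clause, and it is negative otherwise.

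If $j\le n$, the interval $[\hat t-\tau_j/2,t']$ holds $(\xi,\sigma)$, because $\cos\frac12>\frac34$. Its length is at least $\tau_j/4=25\tau_{j+1}$. By \eqref{eq:timer} for $j+1$, the input is at least $16\tau_{j+1}\ge1$ if $\psi_j(\xi,\sigma)$ is true, and it is nonpositive otherwise.

Now suppose that $\psi_{j-1}(\xi)$ is true. Then all the inputs just considered are nonpositive. Every window that meets $[s+\tau_j,t]$ has its peak after $s+\tau_j/2$. By (a) and (b), all probes of stage $j$ vanish on $[s+\tau_j,t]$, so $\dot r_j=1$ there. This gives the first line of \eqref{eq:timer}.

Suppose instead that $\psi_{j-1}(\xi)$ is false and $t-s\ge8\tau_j$. Then some probe of stage $j$ has input at least $1$ at all the times just considered. Its peaks are $2\pi\tau_j$ apart, so one of them lies in $[t-7.5\tau_j,\,t-\tau_j/4]$. By (c), $r_j$ vanishes at some time in $[t-7.5\tau_j,t]$. This gives the second line.

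Every interval holds the empty assignment. So \eqref{eq:timer} with $j=1$, together with $r_1(t)\le t$, shows that on $[0,t_0]$
\begin{equation}\label{eq:top}
r_1(t)\ge t-\tau_1\ \text{ if }\psi_0\text{ is true},\qquad r_1(t)\le8\tau_1\ \text{ if }\psi_0\text{ is false}.
\end{equation}

\mypar{The shutdown}
Call all nodes introduced so far, except $0$ and $N$, the \emph{working} nodes. Insert, at a level just after node $0$, two nodes $s_1,s_2$ with drive $-1$ and initial values $t_0$ and $t_0+1$. The combination $\iota=1+s_1-s_2$ is nonnegative, vanishes on $[0,t_0]$, and equals $1$ from time $t_0+1$ on. Subtract $\kappa_3\iota$ from the drive of every working node, with $\kappa_3>0$ chosen below. This changes nothing on $[0,t_0]$.

Apply the computation \eqref{eq:energy} to the original nodes, in the norm of the original network. The new terms contribute nonpositively, since $\iota\ge0$ and $v\ge0$. Hence there is an integer $\Lambda=2^{\poly}$, independent of $\kappa_3$, that bounds on $[0,\bar t\,]$ the working nodes, their original drives, and the original entries of $W$. Take $\kappa_3=2\Lambda+1$. From time $t_0+1$ on, every working node has drive at most $-\Lambda-1$. It therefore vanishes on $[t_0+2,\bar t\,]$, as do $s_1$ and $s_2$. In the drive of each of these nodes, the coefficient of node $0$ is at most $-1$. Thus the assumptions of Lemma~\ref{lem:sim} hold.

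If $\psi_0$ is false, then \eqref{eq:top} and $\dot r_1\le1$ give $r_1\le8\tau_1+3<12\tau_1$ on $[0,\bar t\,]$. So $b$ stays at zero and $v_N(\bar t)=0$. If $\psi_0$ is true, the drive of $b$ is at least $\tau_1$ on $[14\tau_1,20\tau_1]$. Since $\dot v_N=b\ge0$, we get $v_N(\bar t)\ge1$.
\end{proof}

\section{Proof of NP-Hardness at Constant Relative Accuracy}\label{sec:np}

A natural guess for the limit is the solution nearest to the starting point. Our last result shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves the error guarantee of this guess by a constant factor larger than four.

\begin{thm}[One inequality suffices]\label{thm:np}
Assume:
\begin{enumerate}
\item the instance is a rational feasibility problem
\item $X$ is a linear subspace, and $Y$ is a linear subspace cut by one homogeneous inequality
\item $y^0\in Y$ and $\lambda^0=0$
\end{enumerate}
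Then, with $\Delta=\dist(y^0,X\cap Y)$,
\begin{enumerate}
\item the point $\Pi_{X\cap Y}y^0$, which is computable in polynomial time, is within $\Delta$ of $y^\star$
\item for every fixed $\epsilon<1/4$, it is NP-hard to compute a point within $\epsilon\Delta$ of $y^\star$.
\end{enumerate}
\end{thm}

Without the inequality, the guess in claim 1 is exact \cite{BBNPW}. In our construction a linear iteration scans the values of a polynomial, and the inequality records whether they ever become large. Scanning a polynomial by rational rotations is an idea from the hardness results for linear recurrence sequences of Ouaknine and Worrell \cite{OW}. The constant gap comes from H\aa stad's theorem on linear equations modulo two, which we use in the following form.

\begin{lem}[H\aa stad \cite{Hastad}]\label{lem:hastad}
Fix a rational $\delta\in(0,1/2)$. Let $\Phi(\xi)$ be the average of a given list of monomials $\pm\xi_a\xi_b\xi_c$, each in three distinct variables. It is NP-hard to distinguish the case $\max_{\xi\in\{\pm1\}^n}\Phi(\xi)\ge1-\delta$ from the case $\max_{\xi\in\{\pm1\}^n}\Phi(\xi)\le\delta$.
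\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Here $z^0=y^0$, and \eqref{eq:dr} holds from $k=0$ on. The point $\bar y=\Pi_{X\cap Y}y^0$ is fixed by both $T$ and $\Pi_Y$. Hence $\|y^\star-\bar y\|\le\|z^\star-\bar y\|\le\Delta$, which is claim 1. For claim 2, we reduce from Lemma~\ref{lem:hastad}.

\mypar{The instance}
By repeating the list, we may assume that its length is a square $\mu^2$. Use the identity
$$\cos\theta_a\cos\theta_b\cos\theta_c=\tfrac14\sum\cos(\theta_a\pm\theta_b\pm\theta_c),$$
where the sum runs over the four choices of signs, to write
\begin{equation}\label{eq:trig}
\Phi(\cos\theta_1,\dots,\cos\theta_n)=\frac1{4\mu^2}\sum_{e=1}^{4\mu^2}s_e\cos(m_e^\top\theta).
\end{equation}
Here $s_e=\pm1$, and each $m_e\in\{0,\pm1\}^n$ has three nonzero entries.

Let $Q\ge6$ be an even constant, $h=Q^{-2n-1}$, and $\vartheta_j=\arctan(hQ^j)$ for $1\le j\le n$. The numbers $\exp(2\mathrm i\vartheta_j)=(1+\mathrm ihQ^j)/(1-\mathrm ihQ^j)$ have rational real and imaginary parts of polynomial length. So do the numbers $\gamma_e=\exp(2\mathrm i\,m_e^\top\vartheta)$. In the real Euclidean space of pairs $z=(\zeta,w)\in\mathbb C^{4\mu^2}\times\R$, define
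$$
X=\{\zeta_e=\gamma_e\bar\zeta_e\text{ for all }e\},\qquad
Y=\{\operatorname{Im}\zeta=0,\ \ell(z)\le w\},\qquad
\ell(z)=\frac1{2\mu}\sum_es_e\operatorname{Re}\zeta_e .
$$
Let $y^0$ have $\zeta_e=1/(2\mu)$ for all $e$, and $w=\delta$. Then $\ell(y^0)=\Phi(1,\dots,1)$. If this number exceeds $\delta$, the instance of Lemma~\ref{lem:hastad} is already decided, so we may assume $y^0\in Y$. Since $(0,\delta)\in X\cap Y$, we have $\Delta\le1$.

Let $a$ be the unit vector with $a^\top z=(\ell(z)-w)/\sqrt2$. Then $R_X(\zeta,w)=((\gamma_e\bar\zeta_e)_e,w)$ and $R_Yz=(\bar\zeta,w)-2(a^\top z)_+a$. With $O(\zeta,w)=((\gamma_e\zeta_e)_e,w)$ and $M=\frac12(I+O)$, the iteration becomes
\begin{equation}\label{eq:push}
z^{k+1}=Mz^k-\sigma_kR_Xa,\qquad\sigma_k=(a^\top z^k)_+ .
\end{equation}
In particular, $w^{k+1}=w^k+\sigma_k/\sqrt2$. As $z^k$ converges, $\sigma_k\to0$. So the last entry of $y^\star=\Pi_Yz^\star$ is
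\begin{equation}\label{eq:wstar}
w^\star=\delta+\frac1{\sqrt2}\sum_{k\ge0}\sigma_k .
\end{equation}

\mypar{The case $\max\Phi\le\delta$}
Since $\Phi$ is multilinear, $\Phi\le\delta$ on all of $[-1,1]^n$. By \eqref{eq:trig} with $\theta=2j\vartheta$, we get $\ell(O^jz^0)\le\delta$ for every $j$. The matrix $M^k$ is a convex combination of powers of $O$, so $a^\top M^kz^0\le0$ for every $k$. By induction in \eqref{eq:push}, all $\sigma_k$ vanish, and $w^\star=\delta$.

\mypar{The case $\max\Phi\ge1-\delta$}
Since $\|M\|\le1$, equation \eqref{eq:push} gives $\|z^k-M^kz^0\|\le\sum_{j<k}\sigma_j$. Hence $\sum_{j\le k}\sigma_j\ge a^\top M^kz^0$, and \eqref{eq:wstar} yields
\begin{equation}\label{eq:gain}
w^\star-\delta\ge\tfrac12\bigl(\ell(M^kz^0)-\delta\bigr)\qquad\text{for every }k .
\end{equation}
From $(1+\gamma_e)/2=\cos(m_e^\top\vartheta)\exp(\mathrm i\,m_e^\top\vartheta)$ we obtain
$$\ell(M^kz^0)=\frac1{4\mu^2}\sum_es_e\cos^k(m_e^\top\vartheta)\cos(k\,m_e^\top\vartheta).$$

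Let $\xi_j=\cos(\pi b_j)$, with $b_j\in\{0,1\}$, maximize $\Phi$. Put $t=\pi\sum_jb_jQ^{-j}\le1$ and $k=\lfloor t/h\rfloor$. Because $Q$ is even, $tQ^j$ is within $\pi/(Q-1)$ of $\pi b_j$ modulo $2\pi$. Furthermore,
$$|k\vartheta_j-tQ^j|\le hQ^n+h^2Q^{3n}\le\frac2Q,\qquad
1\ge\cos^k(m_e^\top\vartheta)\ge1-\frac k2(3hQ^n)^2\ge1-\frac5Q .$$
Comparing term by term with \eqref{eq:trig} at $\theta=\pi b$, we find $\ell(M^kz^0)\ge1-\delta-2C/Q$ for an absolute constant $C$. By \eqref{eq:gain},
$$w^\star-\delta\ge\tfrac12-\delta-C/Q .$$

Given $\epsilon<1/4$, choose the constants $\delta$ and $Q$ so that the right-hand side exceeds $2\epsilon$. Since $\Delta\le1$, the last entry of any point within $\epsilon\Delta$ of $y^\star$ is at most $\delta+\epsilon$ in the first case and larger than $\delta+\epsilon$ in the second. Such a point therefore distinguishes the two cases of Lemma~\ref{lem:hastad}.
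\end{proof}

\end{document}
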